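\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sY}{\mathsf{Y}}

\title{The Price of Unknown Weights: A Single-Model Minimax Map\\
for Selective Risk Control with Coverage Floors}
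\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labeled source samples $n$ and unlabeled target samples $m$ are needed to certify that a selective predictor has target coverage at least $\beta$ and conditional risk at most $\alpha$. The Floor Certification Map of Liu, Qiao, Zhang and Chen matches bounds across different information models. It leaves open whether unknown weights on $K$ strata force a cost that grows with $K$. We determine the certifiable region inside each model, up to universal constants. Let the density ratio be at most $B$, the coverage slack be $s$, the risk margin be $\gamma=\kappa s$, and $\ell=\log(1/\delta)$. With unknown stratified weights, certification is possible if and only if
\[
n\gtrsim\frac{B\alpha\beta\ell}{\gamma^2},\qquad
m\gtrsim\frac{\alpha\beta\ell}{\gamma^2}+\frac{\beta\ell}{s^2},\qquad
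n\log\Big(e+\frac{\min\{K,m\gamma\}}{\ell}\Big)\gtrsim\frac{BK}{\gamma}.
\]
Thus no $K$-free certificate exists, even when the target distribution is known. The strata cost order $1/\gamma$ labels each at most, against the previous $1/\gamma^2$, and they require no additional target samples. The region is not a quadrant: target samples replace labels at a logarithmic rate. The optimal certificate needs no minimum stratum mass and no union bound over thresholds. We also find the oracle-weight region, and show that unrestricted unknown weights preclude certification throughout the parameter range.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a service must answer a $\beta$-fraction of its queries automatically, with error rate at most $\alpha$ on those answers. Its $n$ labeled examples come from one population and its $m$ unlabeled queries from another. The populations consist of the same $K$ strata, mixed in different unknown proportions. Which pairs $(n,m)$ allow the service to certify both requirements?

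Liu et al.~\cite{liu} introduced this problem in three models. The density ratio is given in Model-A, unknown in Model-B, and unknown but constant on $K$ known cells in Model-B$'$. At slack $s$ and frontier margin $\kappa$, their main theorem proves that $n\gtrsim\beta/(\kappa s)^2$ and $m\gtrsim\beta/s^2$ are necessary in Model-B. It attains these orders, up to logarithms, in Model-A. Their Model-B$'$ certificate estimates all the weights, which adds terms of order $K/(\kappa s)^2$ to both sample sizes. They single out the necessity of $K$ as the central open question.

We answer it by finding the whole minimax region. With $\gamma=\kappa s$ and $\ell=\log(1/\delta)$, the number of labels needed in Model-B$'$ is
\[
n\;\asymp\;
\underbrace{\frac{B\alpha\beta\ell}{\gamma^2}}_{\text{label noise}}
\;+\;
\underbrace{\frac{BK}{\gamma\,\log\big(e+\min\{K,m\gamma\}/\ell\big)}}_{\text{unknown weights}},
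\qquad\text{provided}\qquad
m\;\gtrsim\;
\underbrace{\frac{\alpha\beta\ell}{\gamma^2}}_{\text{risk}}
+\underbrace{\frac{\beta\ell}{s^2}}_{\text{floor}} .
\]
Below that value of $m$, no number of labels suffices.

\paragraph{Scope of the map.}
The upper and lower bounds concern the same class of worlds, the one defined in~\cite{liu}, and the same fixed lattice of thresholds. The hidden constants depend on none of $K,B,\alpha,\beta,\kappa,s,\delta$.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{(1) The Model-B$'$ map.} We prove matching bounds, including a joint constraint on $n$ and $m$ through which the two resources trade off [\S\ref{sec:main}, \S\ref{sec:phase}].
\item \emph{(2) An optimal certificate.} It does not estimate the weights and does not know $(\kappa,s)$. Cells may be arbitrarily rare, thresholds may cut through cells, and the size of the lattice plays no role [\S\ref{sec:alg}, \S\ref{sec:upper}].
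\item \emph{(3) The other two models.} We prove the Model-A floor lower bound left open in~\cite{liu}. We extend their Model-B impossibility from $\alpha=\beta=1/2$ to our whole parameter range, and to a known target law [\S\ref{sec:lower}].
\end{itemize}
Complete proofs are in Appendices~\ref{app:lower}--\ref{app:bprime}.

\section{Related Work and Theorem-Level Comparison}\label{sec:related}

\paragraph{Selective risk with a floor.}
Finite-sample control of selective risk appears in~\cite{geifman}, and selection among simultaneously valid tests in~\cite{ltt}. Yu and Liu~\cite{yu} certify risk and acceptance jointly without shift. We take the models, the frontier and the margin conditions from~\cite{liu}. Table~\ref{tab:compare} compares the rates.

\begin{table}[t]
\centering\small
\caption{Model-B$'$ sample sizes, up to constants. Here $\ell_\Lambda=\log(|\Lambda|/\delta)$, $\Psi=\log(e+\min\{K,m\gamma\}/\ell)$, $p_A\ge\beta/B$ is the source mass of the accepted set, and $p_{\min}$ is the smallest source cell mass. The first row assumes $\alpha\ge0.2$.}
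\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
& Labeled source & Unlabeled target\\
\midrule
Necessary~\cite{liu} & $\beta/\gamma^2$ & $\beta/s^2$\\
Sufficient~\cite{liu} &
$\dfrac{B^2(Kp_A+\ell_\Lambda)}{\gamma^2}+\dfrac{\log(K/\delta)}{p_{\min}}$ &
$\dfrac{K\beta+\ell_\Lambda}{\gamma^2}+\dfrac{\beta\ell_\Lambda}{s^2}$\\
Necessary and sufficient (here) &
$\dfrac{B\alpha\beta\ell}{\gamma^2}+\dfrac{BK}{\gamma\Psi}$ &
$\dfrac{\alpha\beta\ell}{\gamma^2}+\dfrac{\beta\ell}{s^2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Means over many strata.}
The closest estimation results concern treatment effects with a $K$-valued covariate. At fixed overlap, Zeng et al.~\cite{zeng} proved a squared-error lower bound $1/n+(K/(n\log n))^2$ and showed that post-stratification attains $1/n+(K/n)^2$. Tan and Syrgkanis~\cite{tan} closed the gap by polynomial approximation. In that problem every record is also a draw from the target covariate law, so the regime $m\ll n$ does not arise. Ma et al.~\cite{ma} use Chebyshev polynomials for off-policy evaluation with a known target and a known minimum source probability. Sample sizes of order $BK/\log K$ also occur in divergence estimation under a bounded ratio~\cite{han,bu}. Ben-David and Urner~\cite{bdu} showed that a bounded ratio alone does not make domain adaptation easy.

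\paragraph{Inherited techniques.}
Polynomial bias correction and moment-matching priors come from large-alphabet functional estimation~\cite{jiao,wu}. Laguerre polynomials control the bias of the smoothed estimators in~\cite{osw,psw}. Greenshtein and Ritov~\cite{gr} use them to prove consistency when Poisson-sampled strata can be empty. Our maximal inequality combines Ville's inequality with offset symmetrization in the manner of~\cite{liang}.

\paragraph{What is new.}
The works above make a factor $K/\log K$ plausible when $m\asymp n$ and the other parameters are fixed. We show that the logarithm is governed by $\min\{K,m\gamma\}/\ell$ for every $m$. We obtain the joint dependence on all parameters, including the confidence level, and attain it at all thresholds simultaneously.

\section{Problem, Setup, and the Certificate}\label{sec:setup}

\subsection{Problem and notation}

A \emph{world} consists of a source law $P$ of $(X,L)$, with loss $L\in[0,1]$, and a target covariate law $Q_X$ with $w=dQ_X/dP_X\le B$. The mean loss $\eta(x)=\E[L\mid X=x]$ is the same in both populations. The \emph{lattice} $\Lambda$ is a fixed finite family of nested acceptance sets $A_\lambda$, ordered by inclusion, with indicators $S_\lambda$. Put
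\[
C_Q(\lambda)=\E_{Q_X}[S_\lambda],\qquad
U_Q(\lambda)=\E_{Q_X}[\eta S_\lambda],\qquad
G_Q=U_Q-\alpha C_Q .
\]
A point $\lambda$ is \emph{feasible} if $C_Q(\lambda)\ge\beta$ and $G_Q(\lambda)\le0$. The second condition says that the conditional risk is at most $\alpha$.

A \emph{procedure}, possibly randomized, sees $n$ i.i.d.\ draws from $P$ and, independently, $m$ i.i.d.\ draws from $Q_X$. It either \emph{certifies} a point of $\Lambda$ or refuses. It is \emph{valid} if, in every world of its model, it certifies an infeasible point with probability at most $\delta$. Throughout, $\delta\le1/8$ and $\ell=\log(1/\delta)$.

\subsection{The frontier and floor slack}

Let $\eta_Q^*$ be the quantile function of $\eta(X)$ under $Q_X$. Set $\varphi(c)=\int_0^c(\alpha-\eta_Q^*(u))\,du$ and $\beta^*=\sup\{c:\varphi(c)\ge0\}$. The next definition collects the hypotheses of the main theorem of~\cite{liu}.

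\begin{definition}[Slack-$s$ world]\label{def:slack}
Fix $\kappa>0$ and $0<s\le s_0$, and write $\gamma=\kappa s$. A world is a \emph{slack-$s$ world} if
(i) $\beta^*=\beta+s$;
(ii) $\varphi(\beta^*)=0$ and $\eta_Q^*\ge\alpha+\kappa$ a.e.\ on $[\beta^*-s_0,\beta^*]$; and
(iii) some \emph{witness} $\lambda\in\Lambda$ has $C_Q(\lambda)\in[\beta+s/4,\beta+3s/4]$ and $G_Q(\lambda)\le-\gamma/8$.
\end{definition}

\subsection{Information models}

Models A and B contain all worlds. The procedure is given $w$ in Model-A and only $B$ in Model-B. Model-B$'$ fixes a partition $\cX_1,\dots,\cX_K$ and contains the worlds in which $w$ is constant on each cell. There the procedure knows $B$ and the partition. Write $p_k=P_X(\cX_k)$ and $q_k=Q_X(\cX_k)$, and let $K_\lambda$ be the number of cells that meet $A_\lambda$.

A lower bound in terms of $K$ requires that the lattice actually involve many cells. We call the partition and lattice \emph{rich} if there are $K\ge8$ nonempty cells, each $A_\lambda$ is a union of cells, and some $A_\lambda$ consists of between $K/2$ and $K-2$ cells. The lattice of all initial segments of the cells is an example. The upper bounds do not use richness.

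\subsection{Algorithm: the corrected post-stratified certificate}\label{sec:alg}

Draw $\tilde n\sim\Poi(n/2)$ and use the first $\tilde n$ labeled samples. Let $N_k$ be the number of these in cell $k$. Let $\bar u_k(\lambda)$ be their average of $LS_\lambda(X)$, taken to be $0$ if $N_k=0$. Let $\hat q_k$ be the empirical target frequency of the cell. For an integer $D\ge1$ define
\begin{equation}\label{eq:est}
\hat U_D(\lambda)=\sum_{k=1}^K\hat q_k\,\big(1-b_D(N_k)\big)\,\bar u_k(\lambda),
\qquad
b_D(j)=\frac{(-2)^j}{(j+1)^2}\binom{D-1}{j}.
\end{equation}
For $D=1$ this is ordinary post-stratification. For larger $D$, cells with fewer than $D$ labels are reweighted to compensate for the cells with none.

\begin{algo}\label{alg:main}
Set $t=\log(100/\delta)$, $h=\max\{2B/n,1/m\}$, $\rho=\sqrt{\alpha\beta ht}$ and $\theta=\sqrt{t/(m\beta)}$.
\begin{enumerate}
\item Refuse if $\tilde n>n$ or $\theta>1/24$.
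\item With $\hat C$ the empirical target coverage, put $\underline C=(\hat C-2\theta\beta)/(1+8\theta)$.
\item Put $\Gamma_j=2^j\alpha\beta/\rho$ and $D_j=\lfloor\frac15\log_2\Gamma_j\rfloor-3$. Let
\[
\overline U(\lambda)=\min_j\;
\frac{\hat U_{D_j}(\lambda)+8BK_\lambda/(nD_j)+7\cdot4^j\rho}{1-25/\Gamma_j},
\]
where $j$ ranges over the integers $j\ge0$ with $4^j\rho\le1$ and $\Gamma_j\ge2^{20}$, and $\min\emptyset=\infty$.
\item Certify the largest $\lambda$ with $\underline C(\lambda)\ge\beta$ and $\overline U(\lambda)\le\alpha\underline C(\lambda)$. Refuse if there is none.
\end{enumerate}
\end{algo}

\section{The Single-Model Map: Guarantees and Limits}\label{sec:theory}

\subsection{Main result}\label{sec:main}

We work in the parameter range
\begin{equation}\label{eq:range}
B\ge2,\quad \alpha,\beta\in(0,0.9],\quad 0<\kappa\le1-\alpha,\quad
0<s\le s_0\le\frac{\beta}{100},\quad \kappa s_0\le\frac{\alpha\beta}{100}.
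\end{equation}
The bound $\kappa\le1-\alpha$ is forced by Definition~\ref{def:slack}. So is the last bound, up to its constant, because $\kappa s_0\le\varphi(\beta^*-s_0)\le\alpha\beta$.

Say that a list of inequalities containing a constant $c$ \emph{characterizes} a model if there are universal constants $0<c_*<C_*$ with the following two properties.
\begin{itemize}
\item \emph{Sufficiency.} If the inequalities hold with $c=C_*$, then for any partition and lattice some valid procedure certifies with probability at least $1-\delta$ in every slack-$s$ world of the model.
\item \emph{Necessity.} For any rich partition and lattice, if some valid procedure certifies with probability at least $1/2$ in every slack-$s$ world of the model, then the inequalities hold with $c=c_*$.
\end{itemize}

\begin{theorem}[The single-model map]\label{thm:map}
Assume \eqref{eq:range}, and let $\Psi=\log(e+\min\{K,m\gamma\}/\ell)$.

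\smallskip\noindent
\textbf{Claim 1 (Model-B$'$).} Model-B$'$ is characterized by the three conditions
\begin{align}
n&\ge c\,B\alpha\beta\ell/\gamma^2,\label{eq:n}\\
m&\ge c\,\big(\alpha\beta\ell/\gamma^2+\beta\ell/s^2\big),\label{eq:m}\\
n\,\Psi&\ge c\,BK/\gamma.\label{eq:K}
\end{align}
If the procedure is also given $Q_X$, then \eqref{eq:K} remains necessary with $m=\infty$.

\smallskip\noindent
\textbf{Claim 2 (Model-A).} Model-A is characterized by \eqref{eq:n} and
\begin{equation}\label{eq:A}
m+n/B\ge c\,\beta\ell/s^2 .
\end{equation}

\noindent
\textbf{Claim 3 (Model-B).} Let $\cX=[0,1]$, and let $\Lambda$ consist of intervals $[0,u]$, at least one with $0<u<1$. For every $(n,m)$ and every valid Model-B procedure, even one given $Q_X$, there is a slack-$s$ world in which it certifies with probability less than $1/2$.
\end{theorem}

\subsection{The lower bounds}\label{sec:lower}

\paragraph{Proof sketch.}
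Conditions \eqref{eq:n}, \eqref{eq:m} and \eqref{eq:A} follow from two-point arguments. For \eqref{eq:K}, we spread target mass of order $\gamma$ over order $K$ pairs of cells. Each pair has one cell of low mean loss and one of high mean loss, in random order. The target uses the low-loss cell under one hypothesis and the high-loss cell under the other. A pair is therefore uninformative until a target sample visits it, and only $O(\min\{K,m\gamma\})$ pairs are visited on average. We choose the source masses to match $d$ moments. When $n\lesssim BK/(\gamma d)$, each visited pair then contributes divergence at most $e^{-d}$. Taking $d\asymp\Psi$ keeps the total below a small multiple of $\ell$. Claim~3 follows by letting $K\to\infty$. Appendix~\ref{app:lower} has the details.

\subsection{Validity and power}\label{sec:upper}

The sufficiency half of Claim~1 holds in a stronger form. It needs neither \eqref{eq:range} nor any condition on the frontier, and it charges only for the cells that the witness meets.

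\begin{theorem}[Validity and power]\label{thm:upper}
Let $\alpha,\beta\in(0,1)$ and $B\ge1$. Algorithm~\ref{alg:main} is valid in Model-B$'$ for all $n,m\ge1$. Suppose that, for some $s,\gamma>0$, the world has a point $\lambda$ with
\[
\beta+s/4\le C_Q(\lambda)\le2\beta,\qquad G_Q(\lambda)\le-\gamma/8 .
\]
If \eqref{eq:n}--\eqref{eq:K} hold with $c=C_*$ and with some $K'\ge K_\lambda$ in place of $K$, then the algorithm certifies with probability at least $1-\delta$.
\end{theorem}

\paragraph{Proof sketch.}
The coefficients $b_D$ make the bias of $\hat U_D$ a damped Laguerre polynomial in each cell, with total size $O(BK_\lambda/(nD))$. They add a fluctuation of size $e^{O(D)}h\ell$. We can therefore afford $D\asymp\log(e+\gamma/(h\ell))$, which is at least a constant times $\Psi$. A maximal inequality for monotone summands handles all thresholds at once, and it also gives the Model-A certificate. See Appendices~\ref{app:modelA} and~\ref{app:bprime}.

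\subsection{The phase diagram}\label{sec:phase}

\begin{corollary}[When the strata cost labels]\label{cor:phase}
Assume \eqref{eq:range}, richness, and \eqref{eq:m} with $c=\max\{C_*,1\}$. Let $z=\alpha\beta/\gamma$. Let $n^*$ be the least $n$ for which a valid Model-B$'$ procedure certifies with probability at least $1-\delta$ in all slack-$s$ worlds.
\begin{enumerate}
\item[(a)] $n^*\asymp B\alpha\beta\ell/\gamma^2$ if and only if $K\lesssim\ell z\log z$.
\item[(b)] With all parameters other than $K$ and $m$ fixed, $n^*\asymp K/\log\min\{K,m\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim~1 gives $n^*\asymp B\alpha\beta\ell/\gamma^2+BK/(\gamma\Psi)$, which implies (b). With $y=K/\ell$, the ratio of the second term to the first is $y/(z\Psi)$. Since $m\gamma/\ell\ge z\ge100$, we have $\log(e+\min\{y,z\})\le\Psi\le\log(e+y)$. The ratio is therefore bounded exactly when $y\lesssim z\log z$.
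\end{proof}

By (b), a bounded target sample requires order $K$ labels. A target sample of size $K^{a}$, for any fixed $a>0$, lowers this to order $K/\log K$, and further target data cannot lower the order again. So no quadrant $\{n\ge n_0,\ m\ge m_0\}$ describes the region up to constants.

\begin{remark}[Target samples also pay for risk]\label{rmk:aligned}
When $\kappa^2\ll\alpha$, condition \eqref{eq:m} is much stronger than the floor requirement $m\gtrsim\beta\ell/s^2$. Some dependence on $\kappa$ persists even if the thresholds order $\eta$ perfectly and the margin is exactly $\kappa\le\alpha$. Take three ordered cells with mean losses $0$, $\alpha+\kappa$, $\alpha+\kappa$. Let $q_1=\kappa(\beta+s)/(\alpha+\kappa)$ and $q_1+q_2=\beta+s/2$. This is a slack-$s$ world. Moving mass $2\kappa s/(\alpha+\kappa)$ from the first cell to the third gives a law $q'$ with frontier $\beta-s$, and $\chi^2(q\|q')=O(\kappa s^2/(\alpha\beta))$. With common source masses $(q+q')/2$, Lemma~\ref{lem:test} gives $m\gtrsim\alpha\beta\ell/(\kappa s^2)$.
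\end{remark}

\section{Discussion}

\paragraph{On the assumptions.}
Theorem~\ref{thm:map} is a worst-case statement over the class of~\cite{liu}. That class allows weights equal to zero, scores that do not order $\eta$, and margins larger than $\kappa$. Our hard worlds use all three freedoms, so smaller classes may have better rates. As in~\cite{liu}, validity in Model-B$'$ requires the stratification to be exact.

\paragraph{Limitations.}
The constants in Algorithm~\ref{alg:main} are explicit but large. They were chosen to keep the proofs short. We report no experiments and claim no advantage at practical sample sizes.

\section{Conclusion}

Certification with a coverage floor has a minimax law inside Model-B$'$. Beyond the $K$-free requirements, unknown weights cost order $BK/(\gamma\Psi)$ labels. This cost cannot be avoided, and target data reduce it only through the logarithm $\Psi$.

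\paragraph{Outlook.}
It remains to find the region when power is required only for scores that order the conditional loss, while validity is required in every world. Remark~\ref{rmk:aligned} gives a lower bound for that problem.

\appendix

\section{The Lower Bounds}\label{app:lower}

The appendices use the inequalities of Hoeffding and Pinsker, the bound $\KL\le\chi^2$, and the following standard facts. For $N\sim\Poi(\nu)$, we have $\Prob(N\le\nu/2)\le e^{-\nu/8}$ and $\Prob(N\ge2\nu)\le e^{-\nu/3}$. A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$ (Ville).

In this appendix, assume \eqref{eq:range}, a rich partition and lattice, and a valid procedure that certifies with probability at least $1/2$ in every slack-$s$ world. Call a world \emph{infeasible} if it has no feasible lattice point. In such a world the procedure certifies with probability at most $\delta$.

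\begin{lemma}\label{lem:test}
If an event has probability at least $2/5$ under $\Prob$ and at most $2\delta$ under $\Prob'$, then $\KL(\Prob\|\Prob')\ge\ell/60$.
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\KL\ge2(2/5-1/4)^2=0.045$, which suffices for $\ell\le2.7$. Data processing gives $\KL\ge\frac25\log\frac1{2\delta}-\log2\ge0.4\ell-1$, which suffices for $\ell\ge2.7$.
\end{proof}

\subsection{A template with slack exactly $s$}

Order the cells so that every lattice member is an initial segment. Let $A$ be a member with $a\in[K/2,K-2]$ cells. Fix one covariate law on each cell, shared by source and target, and take Bernoulli losses with $\eta$ constant on cells.

Let $\sZ$ be the last cell of $A$, and let $\sE,\sW,\sO$ be three other cells of $A$. Let $\sH$ and $\sY$ be the first and second cells after $A$. Assign target masses and mean losses as follows:
\[
\begin{array}{c|cccc|cc}
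 &\sO&\sW&\sE&\sZ&\sH&\sY\\ \hline
q&0&s_0&q_\sE&q_\sZ&1-\beta-s&s/2\\
\eta&0&\alpha+\kappa&1&\alpha/2&1&\alpha+\kappa/2
\end{array}
\]
The other $a-4$ cells of $A$ are \emph{free}. They carry total target mass $\mu\in[0,4\gamma]$. Unused cells have no mass. Given a number $\bar\eta\in[0,1]$, define $q_\sE$ and $q_\sZ$ by
\[
q_\sE+q_\sZ=M:=\beta+s/2-s_0-\mu,\qquad
(1-\alpha/2)\,q_\sE=\alpha M/2-\kappa s_0-\gamma/4-\mu(\bar\eta-\alpha).
\]
Then $C_Q(A)=\beta+s/2$. If the free cells have target-average loss $\bar\eta$, then $G_Q(A)=-\gamma/4$. By \eqref{eq:range}, $M\in[0.95\beta,\beta]$ and $(1-\alpha/2)q_\sE\in[0.42\alpha\beta,0.54\alpha\beta]$. Hence
\begin{equation}\label{eq:masses}
0.4\alpha\beta\le q_\sE\le0.89\beta,\qquad q_\sZ\ge\beta/20 .
\end{equation}

\begin{lemma}\label{lem:template}
Consider a world that agrees with the template on $\sW$ and outside $A$, and has $q_\sZ>s/2$. Put $g=-G_Q(A)$.
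\begin{enumerate}
\item[(a)] If $g<0$, the world is infeasible.
\item[(b)] If $g\in[\gamma/8,\gamma/2]$, then resetting $\eta_\sY$ to $\alpha+2g/s$ gives a slack-$s$ world. For $g=\gamma/4$ the reset changes nothing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A lattice member smaller than $A$ omits $\sZ$, so its coverage is below $\beta$. A larger one adds only target mass with $\eta\ge\alpha$, so it has $G_Q>0$.

(b) The new $\eta_\sY$ is at most $\alpha+\kappa\le1$. The set $A\cup\sY$ has target mass $\beta+s$ and $G_Q(A\cup\sY)=0$. Its complement has $\eta=1$ almost everywhere under $Q_X$. Thus $\varphi(\beta+s)=0$ and $\varphi$ has slope $\alpha-1<0$ beyond that point, so $\beta^*=\beta+s$. The cells $\sW$ and $\sH$ have $\eta\ge\alpha+\kappa$ and total mass $1-\beta^*+s_0$, which gives (ii) of Definition~\ref{def:slack}. Finally, $A$ is a witness.
\end{proof}

\subsection{Three two-point pairs}\label{app:pairs}

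Take $\mu=0$. With any source masses $p\ge q/B$, the template is a slack-$s$ world. We compare it with three infeasible worlds and apply Lemma~\ref{lem:test} each time.

\paragraph{Labels and risk.}
Let $p=q/B$ off $\sO$, and give $\sO$ the remaining source mass. Raise $\eta_\sZ$ by $\Delta=\gamma/(2q_\sZ)\le\alpha/10$. Then $G_Q(A)=\gamma/4$, so the new world is infeasible. The new Bernoulli variance on $\sZ$ is at least $\alpha/5$. By \eqref{eq:masses}, the divergence between the data laws is at most
\[
n\,\frac{q_\sZ}{B}\cdot\frac{5\Delta^2}{\alpha}\le\frac{25\,n\gamma^2}{B\alpha\beta}.
\]
The two worlds share $w$ and $Q_X$. So \eqref{eq:n} is necessary in Models A and B$'$, even given $Q_X$.

\paragraph{Target samples and risk.}
Obtain $q'$ by moving target mass $\gamma/2$ from $\sZ$ to $\sE$. Use $p=(q+q')/2$ in both worlds, so that both ratios are at most $2$. Now $q'_\sZ\ge0.04\beta$ and $G_{Q'}(A)=-\gamma/4+(1-\alpha/2)\gamma/2>0$, so the new world is infeasible. The divergence is at most
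\[
m\chi^2(q\|q')\le\frac{m\gamma^2}{4}\Big(\frac1{0.4\alpha\beta}+\frac1{0.04\beta}\Big)\le\frac{7m\gamma^2}{\alpha\beta}.
\]
This gives the first term of \eqref{eq:m}.

\paragraph{The floor.}
Obtain $q'$ by scaling the masses in $A$ to total $\beta-s/2$ and adding mass $s$ to $\sH$. Members contained in $A$ now miss the floor. Larger members contain $\sH$ and have $G_{Q'}\ge-\gamma/4+(1-\alpha)(1-\beta)>0$, since $\gamma\le(1-\alpha)s$. So the new world is infeasible, and
\[
\chi^2(q\|q')=\frac{s^2}{\beta-s/2}+\frac{s^2}{1-\beta}\le\frac{11s^2}{\beta}.
\]
With $p=(q+q')/2$ in both worlds, this gives the second term of \eqref{eq:m}.

For Model-A, use source masses $q/B$ and $q'/B$ off $\sO$ instead, with mass $1-1/B$ on $\sO$. Both worlds then have $w=B$ off $\sO$ and $w=0$ on $\sO$. The divergence is $(m+n/B)\KL(q\|q')$, which gives \eqref{eq:A}.

\subsection{Two cell types that labels cannot separate}

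\begin{lemma}\label{lem:prior}
For each integer $d\ge1$ there are two laws of $(x,\eta)\in[1,16d^2]\times\{0,1\}$, called types $+$ and $-$, with the following properties.
\begin{enumerate}
\item[(a)] The law of $x$ is the same under both, and $\E x\le2$. Also $\E_\pm\eta=(1\pm\zeta)/2$ for some $\zeta\ge1/8$.
\item[(b)] Let $\nu_0\le1/(256d)$. Observe $N\sim\Poi(\nu_0x)$, and observe $\eta$ if $N\ge1$. The laws $\cR_\pm$ of this observation satisfy $\KL(\cR_+\|\cR_-)+\KL(\cR_-\|\cR_+)\le e^{-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=1-1/(2d)$, so that $r^d\ge1/2$. For $z$ on the unit circle, put
\[
\Pi(z)=\frac{1-r^2}{|1-rz|^2}=\sum_{k\in\mathbb Z}r^{|k|}z^k,\qquad
x(z)=\frac{|1-rz|^2}{(1-r)^2},\qquad
f(z)=\operatorname{Re}\Big[z^d\,\frac{1-r\bar z}{1-rz}\Big].
\]
Then $1\le x\le16d^2$, $|f|\le1$, and
\[
x\Pi=\frac{1+r}{1-r},\qquad f\Pi=\operatorname{Re}\frac{(1-r^2)z^d}{(1-rz)^2}.
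\]
Write $\langle\cdot\rangle$ for the average over the circle, so $\langle\Pi\rangle=1$ and $\langle\Pi^2\rangle=(1+r^2)/(1-r^2)$. Draw $z$ with density $\Pi^2/\langle\Pi^2\rangle$. The first identity gives $\E x=(1+r)^2/(1+r^2)\le2$. Averaging against the Poisson kernel $\Pi$ evaluates a harmonic function at $r$, so the second gives $\E f=r^d/(1+r^2)\ge1/4$.

For $1\le j\le d$, the moment $\E[fx^j]$ is a multiple of $\langle x^{j-1}\cdot f\Pi\rangle$. The first factor is a trigonometric polynomial of degree less than $d$. The second has only frequencies of absolute value at least $d$. Hence
\begin{equation}\label{eq:moments}
\E[fx^j]=0\qquad(1\le j\le d).
\end{equation}

Under type $\pm$, let $\Prob(\eta=1\mid z)=\frac12\pm\frac14f(z)$. This proves (a) with $\zeta=\E f/2$.

For (b), put $\nu=\nu_0x\le d/16$. Expand $e^{-\nu}$ in its power series. By \eqref{eq:moments}, only the terms of total degree $i>d$ in $\nu$ survive, so
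\[
\|\cR_+-\cR_-\|_1=\sum_{j\ge1}\Big|\E\Big[f\,\frac{e^{-\nu}\nu^j}{j!}\Big]\Big|
\le\sum_{i>d}\frac{(d/8)^i}{i!}\le\sum_{i>d}\Big(\frac e8\Big)^i\le\frac{e^{-d}}{e-1}.
\]
The likelihood ratio of $\cR_+$ to $\cR_-$ lies in $[1/3,3]$. The sum of the two divergences is therefore at most $\log3\cdot\|\cR_+-\cR_-\|_1\le e^{-d}$.
\end{proof}

\subsection{The joint constraint on $n$ and $m$}\label{app:joint}

Let $C_1$ be a large universal constant. If $K\le C_1\ell$, then \eqref{eq:K} follows from the necessity of \eqref{eq:n}, because $\gamma\le\alpha\beta$ and $\Psi\ge1$. So let $K>C_1\ell$, and suppose that
\begin{equation}\label{eq:contra}
n\Psi\le c_1BK/\gamma
\end{equation}
for a small universal $c_1$. We derive a contradiction. Set
\[
d=\lceil\Psi\rceil+6\le8\Psi,\qquad J=\lfloor(a-4)/2\rfloor\ge K/8 .
\]

\paragraph{Construction.}
Take $\zeta$ from Lemma~\ref{lem:prior}. Use the template with $\mu=\gamma/(2\zeta)\le4\gamma$ and $\bar\eta=(1-\zeta)/2$. Form $J$ pairs of free cells. In each pair, a fair coin picks an \emph{active} cell, which gets target mass $\mu/J$. The other cell gets target mass $0$. Each paired cell then draws $(x_k,\eta_k)$ independently:
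\begin{itemize}
\item under the \emph{good} prior, active cells have type $-$ and inactive cells have type $+$;
\item under the \emph{bad} prior, the types are reversed.
\end{itemize}
The prior mean of $G_Q(A)$ is $-\gamma/4$ in the first case and $-\gamma/4+\mu\zeta=\gamma/4$ in the second.

Let $\tilde p_k=x_k\mu/(BJ)$ on paired cells, $\tilde p_\sO=1/4$, and $\tilde p_k=q_k/B$ elsewhere. The source masses are $p=\tilde p/T$, where $T=\sum_k\tilde p_k\ge1/4$.

Call a draw \emph{typical} if $G_Q(A)$ is within $\gamma/8$ of its prior mean and $\sum_kx_k\le8J$. By Hoeffding's inequality, under either prior a draw is atypical with probability at most
\[
2e^{-J/512}+e^{-J/(16d^4)}\le\delta/10 .
\]
The last step holds for large $C_1$, since $J\ge K/8$ and $d\le8\log(e+K/\ell)$. For a typical draw, $T\le1/4+(1+8\mu)/B\le1$. Then $p\ge\tilde p\ge q/B$, so the world belongs to Model-B$'$.

\paragraph{The procedure separates the priors.}
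Typical bad worlds are infeasible by Lemma~\ref{lem:template}(a). So under the bad prior the procedure certifies with probability at most $1.1\delta$.

A typical good world becomes a slack-$s$ world once $\eta_\sY$ is reset as in Lemma~\ref{lem:template}(b). The reset changes $\eta_\sY$ by $2\Delta/s$, where $\Delta=-G_Q(A)-\gamma/4$ satisfies $\E\Delta^2\le\mu^2/(4J)\le32\gamma^2/K$. We have $p_\sY\le2s/B$, and before the reset $\eta_\sY(1-\eta_\sY)\ge\kappa/4$. The divergence of the reset data law from the original one is therefore at most $32n\Delta^2/(B\gamma)$. By \eqref{eq:contra}, this bound has mean at most $1024c_1$. For small $c_1$, Pinsker's inequality makes the mean total variation over typical draws at most $1/50$. So under the good prior, without the reset, the procedure certifies with probability at least $\frac12(1-\frac1{80})-\frac1{50}>0.47$.

\paragraph{Poissonization.}
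Give each cell an independent $\Poi(200n\tilde p_k)$ number of labeled samples. The total has mean at least $50n$, so it is at least $n$ with probability above $0.99$. Run the procedure on $n$ of these samples, drawn at random without replacement, and refuse if there are too few. The samples drawn are i.i.d.\ from $P$. The resulting test certifies with probability at least $2/5$ under the good prior and at most $2\delta$ under the bad prior. By Lemma~\ref{lem:test}, the mixture laws of the Poissonized data satisfy
\begin{equation}\label{eq:klbig}
\KL(\Prob_{\rm good}\|\Prob_{\rm bad})\ge\ell/60 .
\end{equation}

\paragraph{Indistinguishability.}
A paired cell receives $\Poi(\nu_0x_k)$ labels, all equal to $\eta_k$. For small $c_1$,
\[
\nu_0=\frac{200n\mu}{BJ}\le\frac{6400c_1}{\Psi}\le\frac1{256d}.
\]
So the source data of a type $\pm$ cell have law $\cR_\pm$.

Condition on the source data outside the pairs, and on the pair or unpaired cell in which each target sample falls. These data are independent of the prior draw and have the same law under both priors. Given them, the pairs are independent, and there are two cases.
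\begin{itemize}
\item A pair with no target sample has law $\frac12(\cR_+\otimes\cR_-+\cR_-\otimes\cR_+)$ under both priors. It contributes no divergence.
\item In a pair with target samples, those samples reveal exactly which cell is active. The active cell is uniform under both priors. With it listed first, the source data have law $\cR_-\otimes\cR_+$ or $\cR_+\otimes\cR_-$. The pair contributes at most $e^{-d}$ by Lemma~\ref{lem:prior}(b).
\end{itemize}
The expected number of pairs of the second kind is at most $\min\{J,m\mu\}$. By the chain rule,
\[
\KL(\Prob_{\rm good}\|\Prob_{\rm bad})\le4\min\{K,m\gamma\}\,e^{-\Psi-6}\le4e^{-6}\ell<\ell/60 .
\]
This contradicts \eqref{eq:klbig}, so \eqref{eq:K} is necessary. Revealing $Q_X$ amounts to revealing all $J$ active cells, and the same argument then applies with $m=\infty$. \qed

\subsection{Proof of Claim 3}

For every large $K$ there is a partition of $[0,1]$ into $K$ intervals that is rich for the given lattice. A valid Model-B procedure is valid in Model-B$'$ for each such partition. If it certified with probability at least $1/2$ in every slack-$s$ world, Appendix~\ref{app:joint} would give $n\log(e+K/\ell)\ge c_*BK/\gamma$ for all large $K$. This is impossible. \qed

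\section{A Maximal Inequality and Model-A Achievability}\label{app:modelA}

\begin{lemma}[Monotone summands]\label{lem:chain}
Let $(\xi_i,F_i)$ be finitely many independent pairs, where $|\xi_i|\le b$ and $F_i:\Lambda\to[0,1]$ is nondecreasing. Put $Z(\lambda)=\sum_i\xi_iF_i(\lambda)$ and $V(\lambda)=\sum_i\xi_i^2F_i(\lambda)$. For $0<\tau\le1/(4b)$ and $t>0$, with probability at least $1-6e^{-t}$,
\[
|Z(\lambda)-\E Z(\lambda)|\le8\tau\,\E V(\lambda)+2t/\tau\qquad\text{for all }\lambda .
\]
\end{lemma}

\begin{proof}
We first show that, for every $\tau>0$,
\begin{equation}\label{eq:mgf}
\E\exp\max_\lambda\big\{\tau(Z-\E Z)-2\tau^2(V+\E V)\big\}\le2 .
\end{equation}
By Jensen's inequality, we may replace $\E Z$ and $\E V$ by the values $Z'$ and $V'$ from an independent copy of the pairs. Exchanging a pair with its copy leaves $V+V'$ unchanged, so we may insert independent uniform signs $\varepsilon_i$ into $Z-Z'$. Cauchy--Schwarz then bounds the left side of \eqref{eq:mgf} by
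\[
\E\exp\max_\lambda\sum_i\big(2\tau\varepsilon_i\xi_i-4\tau^2\xi_i^2\big)F_i(\lambda).
\]
Let $v_i$ be independent and uniform on $(0,1)$. By Jensen's inequality again, we may replace $F_i(\lambda)$ by $\one\{v_i\le F_i(\lambda)\}$. Condition on everything except the signs. The sets $\{i:v_i\le F_i(\lambda)\}$ are nested, so they are initial segments of one ordering of the indices. In that ordering,
\[
M_k=\exp\sum_{i\le k}\big(4\tau\varepsilon_i\xi_i-8\tau^2\xi_i^2\big)
\]
is a supermartingale with $M_0=1$. By Ville's inequality, $\E\max_kM_k^{1/2}\le1+\int_1^\infty x^{-2}dx=2$. This proves \eqref{eq:mgf}.

Apply \eqref{eq:mgf} and Markov's inequality three times: to $\xi_i$ and to $-\xi_i$ with parameter $\tau$, and to $\xi_i^2$ with parameter $1/(4b^2)$. With probability at least $1-6e^{-t}$, for all $\lambda$,
\[
|Z-\E Z|\le2\tau(V+\E V)+t/\tau,\qquad V-\E V\le\tfrac12(V+\E V)+4b^2t .
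\]
The second bound says $V\le3\E V+8b^2t$. Substitute it into the first and use $16\tau b^2\le1/\tau$.
\end{proof}

\begin{lemma}[Confidence bands]\label{lem:band}
In Lemma~\ref{lem:chain}, suppose $0\le\xi_i\le1/N$. Let $v>0$ and suppose $\theta=\sqrt{t/(Nv)}\le1/24$. With probability at least $1-6e^{-t}$, for all $\lambda$,
\[
\frac{Z-2\theta v}{1+8\theta}\le\E Z\le\frac{Z+2\theta v}{1-8\theta},
\]
and both endpoints are within $54\theta v=54\sqrt{vt/N}$ of $\E Z$ wherever $\E Z\le2v$.
\end{lemma}

\begin{proof}
Take $\tau=\theta N$. Since $\E V\le\E Z/N$, we get $|Z-\E Z|\le8\theta\E Z+2\theta v$, which rearranges to the band. Each endpoint is within $(16\theta\E Z+4\theta v)/(1-8\theta)$ of $\E Z$.
\end{proof}

\paragraph{Sufficiency in Claim 2.}
Let $t=\log(100/\delta)\le4\ell$. Apply Lemma~\ref{lem:band} to $\frac1n\sum_iw(X_i)L_iS_\lambda(X_i)$, with $N=n/B$ and $v=\alpha\beta$, to get an upper band $\overline U$ for $U_Q$. Apply it with $v=\beta$ and $N=\max\{m,n/B\}$ to get a lower band $\underline C$ for $C_Q$. For the latter, use the empirical target coverage if $m\ge n/B$, and $\frac1n\sum_iw(X_i)S_\lambda(X_i)$ otherwise. For large $C_*$, conditions \eqref{eq:n} and \eqref{eq:A} give
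\[
54\sqrt{B\alpha\beta t/n}\le\gamma/16,\qquad 54\sqrt{\beta t/\max\{m,n/B\}}\le s/4 .
\]
These also ensure $\theta\le1/24$ in both applications.

Now use step~4 of Algorithm~\ref{alg:main}. Both bands hold with probability at least $1-\delta$, and then every passing point is feasible. On the same event, the witness has $\underline C\ge\beta$ and $\overline U-\alpha\underline C\le G_Q+\gamma/16+\gamma/16\le0$, so it passes. \qed

\section{Proofs for the Model-B$'$ Certificate}\label{app:bprime}

Extend the labeled sample to an infinite i.i.d.\ sequence, so that \eqref{eq:est} is defined for every value of $\tilde n$. The algorithm uses it only when $\tilde n\le n$. The source data in different cells are then independent, and $N_k\sim\Poi(\nu_k)$ with $\nu_k=np_k/2$.

Discard cells with $p_k=0$, and put $\omega=2B/n\le h$. Let $u_k(\lambda)=\E_P[LS_\lambda(X)\mid X\in\cX_k]$. Since $w\le B$ is constant on cells,
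\[
q_k\le\omega\nu_k,\qquad U_Q(\lambda)=\sum_kq_ku_k(\lambda).
\]

\subsection{Bias}

\begin{lemma}\label{lem:laguerre}
We have $b_D(0)=1$, $b_D(j)=0$ for $j\ge D$, and $|b_D|\le3^{D-1}$. If $N\sim\Poi(\nu)$, then $\nu\,|\E b_D(N)|\le1/D$.
\end{lemma}

\begin{proof}
The first three statements follow from the definition and the binomial theorem. The Laguerre polynomial $\mathrm{Lag}_D(x)=\sum_{i=0}^D\binom Di(-x)^i/i!$ satisfies $|\mathrm{Lag}_D(x)|\le e^{x/2}$ for $x\ge0$ \cite[(7.21.3)]{szego}. Using $\binom{D-1}{j}/(j+1)=\binom D{j+1}/D$,
\[
\nu\,\E b_D(N)=\frac{e^{-\nu}}{D}\sum_{j\ge0}(-2)^j\binom D{j+1}\frac{\nu^{j+1}}{(j+1)!}
=\frac{e^{-\nu}\big(1-\mathrm{Lag}_D(2\nu)\big)}{2D}.
\]
The right side has absolute value at most $1/D$.
\end{proof}

\subsection{Deviation at all thresholds}

\begin{proposition}\label{prop:dev}
Let $D\ge1$, $\Gamma\ge2^{15+5D}$ and $t>0$. With probability at least $1-19e^{-t}$, for all $\lambda$,
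\[
|\hat U_D(\lambda)-U_Q(\lambda)|\le\frac{25\,U_Q(\lambda)}{\Gamma}+\frac{8BK_\lambda}{nD}+7\Gamma ht .
\]
\end{proposition}

\begin{proof}
Write $a_k=1-b_D(N_k)$, $R=3^D$, $y=\omega K_\lambda/D$ and $\tau=1/(\Gamma h)$. Then $|a_k|\le R$ and $|a_k\bar u_k-u_k|\le R$. Since $D^3\le3^D$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge2^{15}D^3R^2=8D\,(64DR)^2 .
\end{equation}
We apply Lemma~\ref{lem:chain} three times with this $\tau$. Each time $b\le64DRh$, so $\tau\le1/(4b)$.

Call a cell \emph{light} if $\nu_k\le64D$. Call any other cell \emph{regular} if $N_k>\nu_k/2$, and \emph{starved} otherwise. Steps 1--3 bound the sum of $q_k(a_k\bar u_k-u_k)$ over each class. Only cells that meet $A_\lambda$ contribute.

\emph{Step 1 (light cells).}
Apply Lemma~\ref{lem:chain} to $\xi_k=q_ka_k$ and $F_k=\bar u_k$, with $b=64DR\omega$. By \eqref{eq:Gamma}, $8\tau\E V\le8\tau K_\lambda b^2\le y$. Because $a_k=0$ when $N_k=0$, we have $\E[a_k\bar u_k]=u_k(1-\E b_D(N_k))$. By Lemma~\ref{lem:laguerre}, each cell therefore adds a bias of at most $\omega/D$. So the light cells contribute at most $2y+2\Gamma ht$ in absolute value.

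\emph{Step 2 (regular cells).}
Here $N_k\ge D$, so $a_k=1$. Condition on all the counts. Apply Lemma~\ref{lem:chain} to the individual samples in regular cells. A sample in cell $k$ has $\xi_i=q_k/N_k\le2\omega$ and $F_i=L_iS_\lambda(X_i)$. Then $\E V\le2\omega U_Q$, so these cells contribute at most $16U_Q/\Gamma+2\Gamma ht$.

\emph{Step 3 (starved cells).}
For a cell that is not light,
\[
\E\exp\big(\nu_k\one\{k\text{ starved}\}/16\big)\le1+e^{-\nu_k/16}\le\exp(e^{-4D}).
\]
Order these cells by the first acceptance set that meets them, and apply Ville's inequality. With probability at least $1-e^{-t}$, for all $\lambda$, the sum of $\nu_k$ over starved cells meeting $A_\lambda$ is at most $16(K_\lambda e^{-4D}+t)$. Since $16Re^{-4D}\le1/D$,
\begin{equation}\label{eq:starved}
R\sum_{k\text{ starved},\ \cX_k\cap A_\lambda\ne\emptyset}q_k\le y+16Rht .
\end{equation}
This bounds the contribution of the starved cells.

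\emph{Step 4 (target sampling).}
Condition on the source data. For a target sample in cell $k$, put $\xi_i=a_k/m$ and $F_i=\bar u_k$. Lemma~\ref{lem:chain} gives
\[
\Big|\hat U_D-\sum_kq_ka_k\bar u_k\Big|\le\frac{8W}{\Gamma}+2\Gamma ht,
\qquad W=\sum_kq_ka_k^2\bar u_k .
\]
Split $W$ over the three classes of cells. On the events of Steps 2 and 3,
\[
W\le64D^2R^2y+\big(U_Q+16U_Q/\Gamma+2\Gamma ht\big)+R\,(y+16Rht).
\]
By \eqref{eq:Gamma}, this gives $8W/\Gamma\le y+9U_Q/\Gamma+17ht$.

The four bounds sum to $25U_Q/\Gamma+4y+(6\Gamma+16R+17)ht$, and $16R+17\le\Gamma$. The failure probabilities sum to $19e^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Validity.}
For each index $j$ used by the algorithm, apply Proposition~\ref{prop:dev} with $(D_j,\Gamma_j,2^jt)$. Note that $\Gamma_jh\,2^jt=4^j\rho$. Apply Lemma~\ref{lem:band} to $\hat C$, with $N=m$ and $v=\beta$. All these bounds hold outside an event of probability
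\[
19\sum_{j\ge0}e^{-2^jt}+6e^{-t}\le44e^{-t}<\delta/2 .
\]
When they hold, $\underline C\le C_Q$ and $U_Q\le\overline U$ on all of $\Lambda$. Every passing point is then feasible.

\paragraph{Power.}
The hypotheses on $\lambda$ imply $\gamma\le\min\{8,16\alpha\beta\}$, $s\le4\beta$ and $U_Q(\lambda)\le2\alpha\beta$. Put $\epsilon=2^{-24}\gamma$, and recall that $t\le4\ell$. For large $C_*$, conditions \eqref{eq:n} and \eqref{eq:m} give
\[
\rho\le\epsilon,\qquad 54\theta\beta\le s/4,\qquad \Prob(\tilde n>n)\le e^{-n/6}\le\delta/2 .
\]
In particular $\theta\le1/24$ and $\Gamma_0=\alpha\beta/\rho\ge2^{20}$.

Let $j$ be the largest integer with $4^j\rho\le\epsilon$. The algorithm uses this index. Since also $\Gamma_0=\rho/(ht)$,
\[
\Gamma_j^2=\Gamma_0\,\frac{4^j\rho}{ht}\ge\frac{\gamma}{256\,h\ell}.
\]
Together with $\Gamma_j\ge2^{20}$, this gives $\Gamma_j^3\ge e+\gamma/(h\ell)$. Therefore
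\[
D_j\ge\tfrac1{25}\log_2\Gamma_j\ge\tfrac1{75}\log\big(e+\gamma/(h\ell)\big).
\]
Let $x=K'/\ell$, and let $\Psi$ be defined with $K'$. Condition \eqref{eq:K} gives $n\gamma/(2B\ell)\ge x/\log(e+x)$. Moreover,
\[
e+\frac{x}{\log(e+x)}\ge\frac{e+x}{\log(e+x)}\ge\sqrt{e+x}.
\]
Since $\gamma/(h\ell)=\min\{n\gamma/(2B\ell),m\gamma/\ell\}$, we conclude that $D_j\ge\Psi/150$. A second use of \eqref{eq:K} gives $8BK_\lambda/(nD_j)\le\epsilon$.

Now work on the event of the validity proof, intersected with $\{\tilde n\le n\}$. It has probability at least $1-\delta$. At the point $\lambda$,
\[
\overline U-U_Q\le\frac{2\,(25U_Q/\Gamma_j+8\epsilon)}{1-25/\Gamma_j}\le3\,(50\rho+8\epsilon)\le174\epsilon,
\qquad
\alpha(C_Q-\underline C)\le54\alpha\theta\beta\le54\rho\le54\epsilon .
\]
Hence $\overline U-\alpha\underline C\le-\gamma/8+228\epsilon<0$. Also $\underline C\ge C_Q-s/4\ge\beta$. So $\lambda$ passes both tests, and the algorithm certifies. \qed

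\paragraph{Assembly of Theorem~\ref{thm:map}.}
Appendix~\ref{app:lower} proves Claim~3 and necessity in Claims 1 and~2. Appendix~\ref{app:modelA} proves sufficiency in Claim~2. Theorem~\ref{thm:upper}, applied to the witness with $K'=K$, proves sufficiency in Claim~1. \qed

\end{document}
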